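\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{The Minimax Price Of Overlap In\\ Multivariate Collective Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for detecting collective anomalies in $p$ data streams assume that the anomalies occur one at a time. Pooling the streams then finds a dense anomaly whose total energy is only about $\sqrt p$. We determine the signal strength needed to count and locate anomalies that overlap in time. It is governed by the largest number $r$ of anomalies that share an endpoint. For dense anomalies in a series of length $n$, the minimax energy has order $p^{1-1/d}(\log n)^{1/d}$, where $d=2\lfloor r/2\rfloor+2$. Overlap is therefore free when endpoints are distinct, but the threshold jumps from $p^{1/2}$ to $p^{3/4}$ once two anomalies may share one. When $r$ is unrestricted, the gain from pooling dense anomalies is lost. One formula covers sparse and dense anomalies, and bounded and growing $r$. We prove the lower bound and attain it with a fast method that adapts to all of these quantities. A second method allows lags, point anomalies and arbitrarily close changes in different streams, and is optimal with the same sequence of exponents.
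\end{abstract}

\section{Introduction}

This article is about recovering collective anomalies that overlap in time. We observe $n$ values of a $p$-dimensional series. A collective anomaly is a window in which a subset of the components leaves its typical mean. The task is to estimate how many anomalies there are, and where each starts and ends.

Fisch, Eckley and Fearnhead \cite{FEF} solved this problem for well separated windows with their method MVCAPA. Take an anomaly of length $h$ that shifts $m$ components by $\mu$, and let $\psi$ be a multiple of $\log n$. Their theorem has a sparse regime, which needs $h\mu^2\gtrsim\log p+\psi/m$, and a dense regime, which needs an energy $mh\mu^2\gtrsim\sqrt{p\psi}+\psi$. The dense regime is the main reward for analysing the components jointly, since it covers anomalies that are invisible in each one.

With many components, however, there is little reason for anomalies to take turns. Different individuals carry different copy number variants in the same region of the genome. Indeed, the known variants used for validation in \cite{FEF} include two of different lengths that start at the same position on chromosome 6. This raises the question of how much of the theory survives overlap.

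Earlier work falls into two groups. The first looks for anomalous windows directly \cite{Zhang,Jeng,CW,BF,FEF}. Zhang et al.\ \cite{Zhang} and Chan and Walther \cite{CW} let reported windows overlap by a chosen fraction, but do not show that overlapping anomalies are then recovered. Juodakis and Marsland \cite{JM} separate short anomalies from long nuisance segments in a single series. The second group treats high-dimensional changepoints. Minimax rates are known for one change \cite{EH,LGS}, and Pilliat, Carpentier and Verzelen \cite{PCV} and Moen, Glad and Tveten \cite{MGT} attain them for several. These methods return the times at which the mean changes. They do not say which start belongs to which end.

This pairing can be much harder than finding the changes. Divide a stretch of time into five blocks. Let each affected component follow one of four patterns, chosen uniformly and multiplied by $\pm\mu$ with a random sign. Compare the lists
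\begin{equation}\label{eq:example}
11111,\ 01110,\ 01011,\ 11010\qquad\text{and}\qquad 01111,\ 11110,\ 11011,\ 01010 .
\end{equation}
Each produces six anomalies, and every endpoint is shared by two of them. The first has anomalies on blocks 1--5 and 2--4, whereas the second has them on blocks 2--5 and 1--4. Yet the two distributions have the same moments up to order three.

Our contributions are as follows. First, we show that when at most $r$ anomalies share an endpoint, the minimax value of $h\mu^2$ is of order
\begin{equation}\label{eq:rate}
A_d(m)=\frac{\psi}{m}+\log\left(1+\frac{1}{(1+\kappa)^{1/d}-1}\right),\qquad \kappa=\frac{m^2}{p\psi},
\end{equation}
with $d=2\lfloor r/2\rfloor+2$. Here $h$ is the spacing between distinct endpoints. The result holds for fixed $r$ with $m$ up to a constant fraction of $p$, and uniformly in $r$ for $m\le p^{1-\epsilon}$. For $m$ of order $p$ it gives the following energies, up to powers of $\log n$.
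\begin{center}
\begin{tabular}{l|cccc}
$r$ & $1$ & $2,3$ & $4,5$ & $6,7$\\ \hline
minimax energy & $p^{1/2}$ & $p^{3/4}$ & $p^{5/6}$ & $p^{7/8}$
\end{tabular}
\end{center}
In particular, no method can extend the dense guarantee of \cite{FEF} to overlapping anomalies. Second, we give a fast method that attains \eqref{eq:rate} without knowing $r$, $m$, $h$ or the number of anomalies. Third, we remove every spacing condition between changes in different components, given a known minimum gap within each component.

Several tools are borrowed. Lower bounds by moment matching are classical \cite{LNS}, and the first informative moment also sets the rate in multi-reference alignment \cite{BNR}. The smallest of several scores is a standard statistic for simultaneous signals; see \cite{ZCL}, and \cite{LL} for recent work on such composite nulls. Selecting the narrowest significant windows comes from \cite{BCF,PCV}, and splitting Gaussian data by adding noise is discussed in \cite{RY}.

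Section \ref{sec:single} sets out the model and a test for one candidate anomaly. Section \ref{sec:multiple} builds an estimator from this test, and Section \ref{sec:comp} gives its cost. The matching upper and lower bounds are in Section \ref{sec:accuracy}. Section \ref{sec:lags} treats lags, point anomalies and nearby changes. Proofs are collected in the supplementary material after the references.

\section{Model and Inference for a Single Candidate Anomaly}\label{sec:single}

\subsection{Overlapping Anomalies}

For $1\le t\le n$ and $1\le i\le p$ we observe
\begin{equation}\label{eq:model}
x_t^{(i)}=\theta_t^{(i)}+\eta_t^{(i)},\qquad \theta_t^{(i)}=\sum_{k=1}^K\mu_k^{(i)}\,\mathbb{I}(s_k<t\le e_k),
\end{equation}
where the $\eta_t^{(i)}$ are independent $N(0,1)$ variables. The pairs $(s_k,e_k)$ are distinct and satisfy $0<s_k<e_k<n$. The vector $\mu_k\in\mathbb{R}^p$ has non-empty support $J_k$, and its entries may differ in size and sign. We require only that a component returns to its typical mean between anomalies: if $k\ne l$ and $J_k\cap J_l\neq\emptyset$, then $e_k<s_l$ or $e_l<s_k$. The anomalies are then determined by $\theta$.

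We call the distinct endpoints $t_1<\dots<t_N$ the \emph{breakpoints}, and set $t_0=0$ and $t_{N+1}=n$. The interval $(t_u,t_{u+1}]$ is \emph{cell} $u$. The \emph{multiplicity} of $\theta$ is the largest number of anomalies that start or end at one breakpoint. Such anomalies affect disjoint sets of components, so the multiplicity is at most $p$.

\subsection{The Sign Product Test}

A component has an anomaly on $(s,e]$ if it jumps at $s$, jumps at $e$, and is never typical in between. Each requirement says that certain linear statistics have non-zero means. The test must therefore ask whether they are all non-zero \emph{in the same component}.

Let $d\ge 2$ be even, and let $Y_{ij}\sim N(\nu_{ij},1)$ be independent for $i\le p$ and $j\le d$. Call row $i$ \emph{null} if some $\nu_{ij}$ is zero. Call it \emph{coherent} if its means are all positive or all negative. For $\tau\ge0$ put
\[
V_i(\tau)=\prod_{j=1}^d \operatorname{sgn}(Y_{ij})\,\mathbb{I}(|Y_{ij}|>\tau),\qquad V(\tau)=\sum_{i=1}^pV_i(\tau).
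\]
A null row contributes a symmetric term, however large its other means are. This protects the test from neighbouring anomalies.

Fix $\psi\ge1$ and define
\[
\lambda_m=\frac{8\psi}{m},\qquad \tau_m^2=2\log\left(1+\frac{dp(\cosh\lambda_m-1)}{\psi}\right),\qquad \delta=(2+\log_2p)e^{-\psi}.
\]
The \emph{sign product test} rejects if $V(0)\ge\sqrt{2p\psi}$, or if $V(\tau_m)\ge m/4$ for some $m\in\{1,2,4,\dots\}$ with $m\le p$. It controls false positives as follows.

\begin{Proposition}\label{prop:size}
If every row is null, the sign product test rejects with probability at most $\delta$.
\end{Proposition}

\subsection{Results on Power}

The power of the test is described by the function $A_d(m)$ in \eqref{eq:rate}, which decreases in $m$ and increases in $d$. The constant below does not depend on $d$.

\begin{Proposition}\label{prop:power}
There is a global constant $C_0$ with the following property. Suppose that every row is null or coherent, and that for some $m\ge 1$ at least $m$ rows satisfy $\min_j\nu_{ij}^2\ge C_0A_d(m)$. Then the sign product test rejects with probability at least $1-e^{-\psi}$.
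\end{Proposition}

\section{Inference for Multiple Anomalies}\label{sec:multiple}

The test needs independent columns, so we first make six copies of the data. Draw independent arrays $\xi_1,\dots,\xi_6$ of standard normal variables, with average $\bar\xi$, and form $x+\sqrt6(\xi_j-\bar\xi)$. These copies are uncorrelated and hence independent. Each has mean $\theta$ and noise variance $6$.

On a given copy, the \emph{level} of an interval $G$ is the vector of sample means over $G$. The \emph{contrast} of $G$ against a disjoint interval $G'$ is the vector of differences of sample means. Both are scaled to have unit variance. If a component has mean $\mu$ on $G$ and $0$ on $G'$, their squared expectations are
\begin{equation}\label{eq:contrast}
\frac{\mu^2|G|}{6}\qquad\text{and}\qquad\frac{\mu^2}{6(|G|^{-1}+|G'|^{-1})}.
\end{equation}

\textbf{1. Finding the breakpoints.} For each $h\in\{1,2,4,\dots\}$ and $h\le t\le n-h$, compute the contrast of $(t,t+h]$ against $(t-h,t]$ on copies 1 and 2. Apply the sign product test to these two columns, and flag $[t-h+1,t+h-1]$ if it rejects. Visit the flagged intervals from shortest to longest, keeping each that is disjoint from those already kept.

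Write the kept intervals in time order as $B_1,\dots,B_{\hat N}$, with centres $\hat t_u$. Put $B_0=\{0\}$ and $B_{\hat N+1}=\{n\}$, and let $G_u=(\max B_u,\min B_{u+1}]$.

\textbf{2. Pairing the breakpoints.} Treat $u=1,\dots,\hat N$ in turn. Start with the set of \emph{probes} $P=\{u\}$ if an anomaly ending at $\hat t_u$ has been reported, and with $P=\emptyset$ otherwise. For $v=u+1,\dots,\hat N$ in turn, apply the sign product test to the following columns:
\begin{itemize}
\item the contrast of $G_u$ against $G_{u-1}$, on copy 3;
\item the contrast of $G_{v-1}$ against $G_v$, on copy 4;
\item the level of $G_j$ for each $j\in P$, on copy 5;
\item if $|P|$ is odd, the level of $G_u$, on copy 6.
\end{itemize}
If the test rejects, report the anomaly $(\hat t_u,\hat t_v]$ and add $v$ to $P$.

The components of a weak dense anomaly cannot be identified, so they cannot be deleted once the anomaly is found. The probes achieve the same effect. Those components are typical on the next cell, and adding its level as a column makes their rows null.

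\section{Computation}\label{sec:comp}

Cumulative sums give any level or contrast in $O(p)$ operations. The test depends on a row only through the product of its signs and its smallest absolute entry, and both are easily updated when a probe is added. Each test therefore costs $O(p\log 2p)$. The total cost is $O\big((n\log n+\hat N^2)\,p\log 2p\big)$, whatever the multiplicity. On the event used to prove Theorem \ref{thm:upper}, $\hat N\le2K$.

\section{Accuracy of Counting and Locating Overlapping Anomalies}\label{sec:accuracy}

\subsection{Upper Bound}

Call anomaly $l$ a \emph{predecessor} of anomaly $k$ if $s_l=s_k$ and $e_l<e_k$. Let $q_k$ be the number of predecessors of $k$, plus one if some anomaly ends at $s_k$, and put $d_k=2\lceil q_k/2\rceil+2$. Let $h_k$ be the length of the shortest cell that is adjacent to $s_k$ or $e_k$, or that begins where a predecessor ends. Writing $|\mu_k|_{(m)}$ for the $m$th largest absolute entry of $\mu_k$, define the signal strength of order $d$ by
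\[
\triangle_{k,d}^2=\max_{1\le m\le p}\frac{|\mu_k|_{(m)}^2}{A_d(m)} .
\]

\begin{Thm}\label{thm:upper}
There is a global constant $C$ such that the following holds under \eqref{eq:model}. Suppose that $h_k\triangle^2_{k,d_k}\ge C$ for every $k$. Then, with probability at least $1-2n^2\delta$, the method of Section \ref{sec:multiple} returns $\hat K=K$ anomalies, which can be labelled so that
\[
\max\big(|\hat s_k-s_k|,\,|\hat e_k-e_k|\big)\le\frac{C}{8\triangle_{k,2}^2},\qquad k=1,\dots,K.
\]
\end{Thm}

The theorem places no limit on $K$, or on the number of anomalies active at one time. If the windows are separated, then every $d_k$ equals $2$ and we recover the rates of Theorem 1 in \cite{FEF}. In general the location error still involves only $\triangle_{k,2}$. The extra signal is needed solely to pair starts with ends.

\subsection{Lower Bound}

Let $\Theta(r,m,h,a)$ be the set of means in \eqref{eq:model} for which the multiplicity is at most $r$, every cell has length at least $h$, and $h|\mu_k|^2_{(m)}\ge a$ for every $k$. Thus each anomaly affects at least $m$ components. An estimator \emph{recovers} $\theta$ if $\hat K=K$ and, after relabelling, all endpoint errors are below $h/2$.

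From now on $\psi=4\log n$. Put $d=2\lfloor r/2\rfloor+2$. Multiplicity at most $r$ gives $q_k\le r-1$, and hence $d_k\le d$. By Theorem \ref{thm:upper}, our method recovers every $\theta\in\Theta(r,m,h,CA_d(m))$ with probability $1-O(1/n)$, provided that $\log p\le n$. The next theorem shows that no method can improve on this by more than a constant.

\begin{Thm}\label{thm:lower}
Let $1\le r\le p$, $d=2\lfloor r/2\rfloor+2$ and $14rh\le\sqrt n$. Suppose that
\[
\text{(i)}\quad m\le p^{1-\epsilon}\text{ for some }\epsilon\in(0,1],\qquad\text{or}\qquad\text{(ii)}\quad m\le2^{-r-2}p .
\]
There is a constant $c>0$, depending only on $\epsilon$ in case (i) and only on $r$ in case (ii), such that for $a=cA_d(m)$ every estimator, possibly randomised, satisfies
\[
\inf_{\theta\in\Theta(r,m,h,a)}\PP_\theta(\theta\text{ is recovered})\le 2n^{-1/8},\qquad
\inf_{\theta\in\Theta(r+1,m,h,a)}\PP_\theta(\hat K=K)\le2n^{-1/8}.
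\]
\end{Thm}

So $A_d(m)$ is the minimax threshold. Three regimes of \eqref{eq:rate} are worth setting out.

\textbf{1. Sparse anomalies.} If $m\le\sqrt{p\psi}$, then $A_d(m)\asymp\psi/m+\log(1+dp\psi/m^2)$. Bounded multiplicity costs only a constant factor.

\textbf{2. Dense anomalies.} If $r$ is fixed and $m\ge\sqrt{p\psi}$, then $A_d(m)\asymp(p\psi/m^2)^{1/d}$. For $m\asymp p$ the energy needed is $p^{1-1/d}(\log n)^{1/d}$.

\textbf{3. Unrestricted overlap.} If $r\ge p^\gamma$ for a fixed $\gamma>0$ and $p$ is large, then $A_d(m)\asymp\log p+\psi/m$. The sparse condition of \cite{FEF} is thus sufficient under any overlap. It is also necessary, even for anomalies affecting $p^{1-\epsilon}$ components. When $n$ is polynomial in $p$, this is the strength at which each component can be segmented on its own.

For odd $r\ge3$, the values $r-1$ and $r$ give the same $d$. The second bound in Theorem \ref{thm:lower} then shows that merely counting the anomalies has the same threshold. We do not determine the threshold for counting alone when $r$ is even, or the sharp rate when both $r\to\infty$ and $m=p^{1-o(1)}$.

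\section{Incorporating Lags and Nearby Changes}\label{sec:lags}

Theorem \ref{thm:upper} measures signal on the cells, which are short if unrelated anomalies have nearby endpoints. We now drop all spacing between changes in different components, and also allow the lags and point anomalies of \cite{FEF}.

Suppose that the mean of each component is zero outside a set of \emph{runs}, on each of which it is a non-zero constant. Two runs in the same component are separated by at least $g$ typical observations. Anomaly $k$ gives each $i\in J_k$ one run $(s',e']$ of height $\mu_k^{(i)}$. Its ends may depend on $i$, subject to $s_k\le s'\le s_k+w$ and $e_k-w\le e'\le e_k$. All other runs are point anomalies, of length one and arbitrary height. The bounds $g$ and $w$ are known.

Call a triple $(s,e,h)$ \emph{admissible} if $h$ is a power of two, $h\le s$, $e+h\le n$, $e-s\ge2(w+h)$ and $2h+w\le g$. For such a triple put
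\[
q=\left\lfloor\frac{e-s+h}{g-h}\right\rfloor,\qquad d(s,e,h)=2\lceil q/2\rceil+2 .
\]
For $1\le j\le q$, let $Q_j$ be the block of $h$ observations ending at $\min\{s+j(g-h),\,e-w\}$. Apply the sign product test to the following columns:
\begin{itemize}
\item the contrast of $(s+w,s+w+h]$ against $(s-h,s]$, on copy 1;
\item the contrast of $(e-w-h,e-w]$ against $(e,e+h]$, on copy 2;
\item if $q\ge1$, the levels of $Q_1,\dots,Q_{q-1}$ on copy 3 and of $Q_q$ on copy 4;
\item if $q$ is odd, the level of $(s+w,s+w+h]$, on copy 5.
\end{itemize}
If it rejects, flag the closed square in the plane with centre $(s,e)$ and half-width $w+h-1$. Keep disjoint squares, smallest first, and report their centres.

\begin{Thm}\label{thm:lags}
Call anomaly $k$ resolvable at scale $h$ if $(s_k,e_k,h)$ is admissible,
\[
h\triangle^2_{k,d(s_k,e_k,h)}\ge12C_0,\qquad\text{and}\qquad \max(|s_k-s_l|,|e_k-e_l|)\ge3(w+h)\ \text{ for all }l\ne k .
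\]
With probability at least $1-n^2\delta\log_2n$, we have $\hat K\le K$, and each anomaly resolvable at some scale $h$ has its own estimate with both endpoint errors below $w+h$. If all anomalies are resolvable, then $\hat K=K$ on this event.
\end{Thm}

Two anomalies need only differ at one end, and the guarantee for one anomaly assumes nothing about the strength of the others. An anomaly shorter than $g-2h$ has $d=2$. It is found at the rate for an isolated anomaly, whatever happens in the other components. Longer anomalies pay a price, and it cannot be avoided.

\begin{Proposition}\label{prop:lagslower}
Fix an integer $q\ge0$ and put $d=2\lceil q/2\rceil+2$. Let $w=0$, let $h$ be a power of two with $(4q+11)h<g$, and suppose that $14(q+1)g\le\sqrt n$ and $m\le2^{-q-3}p$. Consider the means of this section in which every anomaly has length at most $qg+3(q+3)h$, meets the admissibility and separation conditions of Theorem \ref{thm:lags} at scale $h$, and has $g|\mu_k|_{(m)}^2\ge cA_d(m)$. If $c=c(q)$ is small enough, then for every estimator there is such a mean under which the probability of returning $K$ anomalies with all errors below $3h/2$ is at most $2n^{-1/8}$.
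\end{Proposition}

These anomalies have $d(s_k,e_k,h)\le d$, so Theorem \ref{thm:lags} is sharp for fixed $q$ and $g/h$. In particular, the dense threshold moves from $p^{1/2}$ to $p^{3/4}$ when anomalies can outlast the minimum gap within a component.

\section{Supplementary Material}

\subsection{Proofs for Theorems and Propositions}

We repeatedly use the bound $\PP(N(0,1)>\tau)\le\frac12e^{-\tau^2/2}$ for $\tau\ge0$, and the bound $\log(1+cy)\le c\log(1+y)$ for $c\ge1$ and $y\ge0$.

\subsubsection{Proof of Proposition \ref{prop:size}}

A null row has a centred entry that is independent of the others. Hence $V_i(\tau)$ is symmetric and $\PP(V_i(\tau)\ne0)\le e^{-\tau^2/2}$. Hoeffding's inequality gives $\PP(V(0)\ge\sqrt{2p\psi})\le e^{-\psi}$. By the choice of $\tau_m$,
\[
\EE e^{\lambda_mV(\tau_m)}\le\exp\big(pe^{-\tau_m^2/2}(\cosh\lambda_m-1)\big)\le e^{\psi}.
\]
Therefore $\PP(V(\tau_m)\ge m/4)\le e^{\psi-\lambda_mm/4}=e^{-\psi}$. There are at most $1+\log_2p$ values of $m$. \qed

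\subsubsection{Proof of Proposition \ref{prop:power}}

Put $a=C_0A_d(m)$ and call the $m$ given rows \emph{strong}. Since $d$ is even, every null or coherent row has
\begin{equation}\label{eq:positive}
\EE V_i(\tau)=\prod_{j}\big(\PP(Y_{ij}>\tau)-\PP(Y_{ij}<-\tau)\big)\ge0 .
\end{equation}

\textbf{Case 1:} $\kappa\ge9^4$. A strong row has $\EE V_i(0)\ge\gamma^d$, where $\gamma=\PP(|N(0,1)|\le\sqrt a)$. Comparing a square with its inscribed disc gives $\gamma^2\ge1-e^{-a/2}$. Put $y=(1+\kappa)^{-1/d}$, so that $A_d(m)\ge-\log(1-y)$. If $C_0\ge10$, then
\[
\gamma^2\ge1-(1-y)^5=y\rho,\qquad\text{where }\rho=\sum_{l=0}^4(1-y)^l .
\]
If $y\le1/4$, then $\rho\ge3$ and $\rho^d\ge9$. If $y>1/4$, then $\rho\ge2-y\ge y^{-1/4}$, by convexity of $y^{-1/4}$ on $[1/4,1]$. Again $\rho^d\ge(1+\kappa)^{1/4}\ge9$.

It follows that $\gamma^{2d}\ge9/(1+\kappa)\ge8/\kappa$. With \eqref{eq:positive}, this gives $\EE V(0)\ge m\sqrt{8/\kappa}=2\sqrt{2p\psi}$. By Hoeffding's inequality, $\PP(V(0)<\sqrt{2p\psi})\le e^{-\psi}$.

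\textbf{Case 2:} $\kappa<9^4$. The function $(1+\kappa)^{1/d}-1$ is concave and vanishes at zero. This implies that $A_d(m/2)\le4A_d(m)$, so we may round $m$ down to a power of two. It also implies that $A_d(m)\ge\psi/m+\log(1+d/\kappa)$.

Write $\lambda=\lambda_m$ and $\tau=\tau_m$. From $\cosh\lambda-1\le\lambda^2e^\lambda/2$ we get $\tau^2\le2\lambda+2\log(1+32d/\kappa)$. Also $\log(4d)\le\log(1+4\cdot9^4d/\kappa)$. A large enough global $C_0$ therefore ensures that
\[
\sqrt a\ge\tau+\sqrt{2\log(4d)+4\lambda}.
\]
A union bound over its $d$ entries shows that a strong row has $\PP(V_i(\tau)\ne1)\le e^{-2\lambda}/8$. Hence
\[
\EE e^{-\lambda V_i(\tau)}\le e^{-\lambda}\big(1+(1-e^{-2\lambda})/8\big)\le e^{-3\lambda/4}.
\]
Any other row has $\PP(V_i(\tau)=-1)\le\frac d2e^{-\tau^2/2}$. For a null row this follows from symmetry. For a coherent row, the event requires an entry that exceeds $\tau$ in size and has the wrong sign. Using \eqref{eq:positive},
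\[
\EE e^{-\lambda V_i(\tau)}\le1+2\PP(V_i(\tau)=-1)(\cosh\lambda-1)\le1+\psi/p .
\]
Consequently $\PP(V(\tau)<m/4)\le\exp(\lambda m/4-3\lambda m/4+\psi)=e^{-3\psi}$. \qed

\subsubsection{Proof of Theorem \ref{thm:upper}}

The following lemma describes the selection step. We use it on the line here, and in the plane for Theorem \ref{thm:lags}.

\begin{Lemma}\label{lem:select}
Let $T$ be a finite set of points. Consider a finite family of closed balls in the supremum norm, each containing a point of $T$. Visit them in order of increasing radius, keeping each that is disjoint from those already kept. Then at most $|T|$ balls are kept. Moreover, suppose that $y\in T$ is the centre of a ball of radius $\varrho$ in the family, and that all other points of $T$ are more than $3\varrho$ from $y$. Then some kept ball of radius at most $\varrho$ contains $y$ and no other point of $T$.
\end{Lemma}

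Take $C=192C_0$.

\textbf{Stage 1.} If $[t-h+1,t+h-1]$ contains no breakpoint, then all rows of its test are null. It is flagged with probability at most $\delta$.

Now fix a breakpoint $t_u$, and let $\ell_u$ be the length of the shorter adjacent cell. Among the anomalies with an endpoint at $t_u$, let $k$ have the largest $\triangle_{k,2}$. Let $h$ be the smallest power of two with $h\triangle_{k,2}^2\ge12C_0$. Since $\triangle_{k,2}\ge\triangle_{k,d_k}$,
\begin{equation}\label{eq:radius}
h-1\le\frac{24C_0}{\triangle^2_{k,2}}=\frac{C}{8\triangle_{k,2}^2}\le\frac{h_k}{8}\le\frac{\ell_u}8 .
\end{equation}
In particular $h\le\ell_u$. Each $i\in J_k$ has mean $\mu_k^{(i)}$ on one adjacent cell and zero on the other. The two columns have equal means, so every row is null or coherent. By \eqref{eq:contrast} and Proposition \ref{prop:power}, the test at $(t_u,h)$ rejects with probability at least $1-\delta$.

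Outside an event of probability $n^2\delta$, none of these tests errs. Lemma \ref{lem:select} then gives $\hat N=N$ and $t_u\in B_u$, and bounds the radius of $B_u$ by \eqref{eq:radius}. This is the stated bound on the location errors. It also shows that $B_u$ lies within $\ell_u/4$ of $t_u$. Hence each $G_u$ lies inside cell $u$ and covers at least half of it.

\textbf{Stage 2.} Condition on copies 1 and 2, and suppose that Stage 1 succeeded. For $u<v$, let $P(u,v)$ consist of those $v'<v$ for which $(t_u,t_{v'}]$ is an anomaly, together with $u$ if an anomaly ends at $t_u$. Consider the test for $(u,v)$ that uses these probes.

Suppose that row $i$ is not null. Component $i$ then jumps at $t_u$. If one of its anomalies ended there, it would be typical on cell $u$. But then $u\in P(u,v)$, and the row would be null. So it has an anomaly $(t_u,t_{v'}]$. If $v'<v$, it is typical on cell $v'$ and $v'\in P(u,v)$, which again makes the row null. If $v'>v$, its contrast at $t_v$ has mean zero. Hence $v'=v$.

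If $(t_u,t_v]$ is not an anomaly, all rows are therefore null and Proposition \ref{prop:size} applies. If it is anomaly $k$, the test has $d_k$ columns, the rows outside $J_k$ are null, and the rows in $J_k$ are coherent. By \eqref{eq:contrast}, the squared means in row $i\in J_k$ are at least $h_k(\mu_k^{(i)})^2/24$. So Proposition \ref{prop:power} applies.

Outside an event of probability $n^2\delta$, all of these tests give the right answer. By induction over the order in which the pairs are visited, the method then uses exactly the probes $P(u,v)$. It therefore reports exactly the true pairs. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

Call a value $a$ \emph{hard} if both bounds of the theorem hold for it. Any value smaller than a hard value is hard. We give a criterion for hardness, apply it to three priors, and combine the results.

\textbf{Step 1: A criterion.} The series contains $L\ge\sqrt n$ disjoint windows, each made of $2r+5$ blocks of length $h$. The mean will be zero on the first and last block of each window, and outside the windows. Give each window an independent fair bit $\beta$, and draw its mean independently from a prior that depends on $\beta$. Let $F_\beta$ be the resulting law of the data in that window.

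Suppose that
\begin{equation}\label{eq:KL}
\mathrm{KL}(F_1,F_0)\le\psi/16=\tfrac14\log n .
\end{equation}
Suppose also that there is a \emph{good} event, of prior probability at least $1-1/n$, on which $\theta$ belongs to the relevant class. For the first bound, we require that on this event recovering $\theta$ reveals all the bits. For the second, we require that $K$ equals a fixed number plus the sum of the bits. We claim that these conditions make $a$ hard.

Lemma 2.6 of \cite{Tsybakov} states that $\omega:=\int\min(dF_0,dF_1)\ge\frac12e^{-\mathrm{KL}(F_1,F_0)}$. Hence $L\omega\ge n^{1/4}/2$. Write $F_\beta=\omega F_*+(1-\omega)F'_\beta$, where $F_*$ does not depend on $\beta$. The data can then be generated so that $Z\sim\mathrm{Bin}(L,\omega)$ of the windows are drawn from $F_*$.

Condition on the data, on which windows these are, and on all other bits. The $Z$ remaining bits are still independent and fair. Any rule therefore finds the sum of the bits, and a fortiori all the bits, with probability at most
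\[
\EE\,2^{-Z}\binom{Z}{\lfloor Z/2\rfloor}\le\EE(Z+1)^{-1/2}\le(L\omega)^{-1/2}\le\sqrt2\,n^{-1/8}.
\]
Here we used Jensen's inequality and $\EE(Z+1)^{-1}\le(L\omega)^{-1}$. Dividing by the probability of the good event proves the claim.

\textbf{Step 2: Isolated anomalies.} If $\beta=0$, leave the window typical. If $\beta=1$, give a uniformly random set $J$ of $m$ components the mean $\sqrt{a/h}$ on one fixed inner block. With $J'$ an independent copy of $J$,
\[
\mathrm{KL}(F_1,F_0)\le\log\EE e^{a|J\cap J'|}\le m\log\Big(1+\frac mp(e^a-1)\Big)\le\min\{ma,\ \kappa\psi(e^a-1)\}.
\]
The middle inequality holds because sampling without replacement gives smaller exponential moments than sampling with replacement \cite[Theorem 4]{Hoeffding}. So \eqref{eq:KL} holds if $a\le\psi/(16m)$ or $a\le\frac1{16}\log(1+1/\kappa)$. It follows that
\begin{equation}\label{eq:hard1}
T_1/32\text{ is hard, where }T_1=\psi/m+\log(1+1/\kappa).
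\end{equation}

\textbf{Step 3: Parity priors.} These generalise \eqref{eq:example}. Let $q\ge0$ and $b\ge1$ be integers, and suppose that
\begin{equation}\label{eq:room}
qb+1\le r,\qquad2^{q+3}b^2m\le p,\qquad m\ge3\psi .
\end{equation}
Label $2qb+7$ consecutive blocks of the window as
\[
\mathsf O\ \ \mathsf B\ \ \mathsf S\ \ \mathsf I\ \ \underbrace{\mathsf H\ \mathsf I\ \ \mathsf H\ \mathsf I\ \cdots\ \mathsf H\ \mathsf I}_{qb\text{ pairs}}\ \ \mathsf E\ \ \mathsf B\ \ \mathsf O .
\]
Divide the blocks $\mathsf H$, which are the possible holes, into $q$ consecutive groups of $b$.

For $z=(z_0,\dots,z_{q+1})\in\{0,1\}^{q+2}$, define \emph{pattern} $z$ as follows. Start with the mean $\sqrt{a/h}$ on all blocks from $\mathsf S$ to $\mathsf E$, and zero elsewhere. Set it to zero on $\mathsf S$ if $z_0=1$, and on $\mathsf E$ if $z_{q+1}=1$. For each $1\le j\le q$ with $z_j=1$, set it to zero on one hole chosen uniformly from group $j$. We use two versions.
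\begin{itemize}
\item[(a)] Here $b=1$, and each pattern is multiplied by a random sign. The \emph{reference} mean is zero.
\item[(b)] No signs are used. The reference mean is $\sqrt{a/h}$ on all blocks from the first $\mathsf B$ to the second, and zero elsewhere.
\end{itemize}

Given $\beta$, the components choose their means independently. Each of the $2^{q+1}$ patterns with $|z|:=\sum_jz_j\equiv\beta\pmod 2$ has probability $2b^2m/p$. For the bound on counting only, the pattern $z=0$ receives an extra probability $2m/p$ under both values of $\beta$. The remaining probability goes to the reference mean. By \eqref{eq:room}, it is at least $1/4$.

We first check the multiplicity, leaving out the extra pattern. Because of the blocks $\mathsf I$, no point is both a start and an end. An anomaly that starts at a given edge of $\mathsf S$ ends at one of the $qb$ holes, or at the one edge of $\mathsf E$ that the parity allows. An anomaly that starts after a hole has at most $(q-1)b+2\le qb+1$ possible ends. The same counts hold with starts and ends exchanged. The reference anomaly in version (b) has endpoints of its own. So the multiplicity is at most $qb+1\le r$, and it is at most $r+1$ with the extra pattern.

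Every anomaly that is possible under $\beta$ is produced by the reference mean, or by fixing one $z$ and at most two holes. Each component therefore joins it with probability at least $2m/p$. By the Chernoff bound, it has fewer than $m$ components with probability at most $e^{-m/4}\le n^{-3}$. Let the good event be that every possible anomaly has at least $m$ components. There are fewer than $n^2$ of them, so this event has probability at least $1-1/n$.

Work on the good event. Without the extra pattern, the anomaly covering exactly the blocks from $\mathsf S$ to $\mathsf E$ is present if and only if $\beta=0$. So recovery reveals the bits. For counting, an anomaly that borders a hole occurs under both parities, since it leaves $z_0$ or $z_{q+1}$ free. Each parity has exactly two further anomalies, which border no hole. The extra pattern adds a third precisely when $\beta=1$. So $K$ is a fixed number plus the sum of the bits.

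It remains to verify \eqref{eq:KL}. Let $f_z$ and $\phi$ be the densities of one component's data in the window, under pattern $z$ and under the reference mean. Put
\[
D=\int\Big(\sum_z(-1)^{|z|}f_z\Big)^2\Big/\phi .
\]
The densities of one component under $\beta=0$ and $\beta=1$ differ by $(2b^2m/p)\sum_z(-1)^{|z|}f_z$, and both are at least $\phi/4$. Bounding each component's divergence by its $\chi^2$ divergence gives
\[
\mathrm{KL}(F_1,F_0)\le4p(2b^2m/p)^2D=16\,b^4\kappa\psi D .
\]
Thus \eqref{eq:KL} holds if $256\,b^4\kappa D\le1$.

\begin{Lemma}\label{lem:chi}
In version (a), if $a\le1$ then $D\le(10a)^{d'}$, where $d'=2\lceil q/2\rceil+2$. This remains true for blocks of unequal lengths, provided that the squared height times the length of each block is at most $a$. In version (b), $D=e^{2a}(e^a-1)^{q+2}b^{-q}$.
\end{Lemma}

In version (b), the choices $q\ge8$ and $a=\frac16\log b$ give $b^4D\le b^{4+(q+4)/6-q}\le b^{-q/4}$. Under \eqref{eq:room} we have therefore shown that
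\begin{align}
&\kappa^{-1/d'}/160\text{ is hard, if }b=1\text{ and }\kappa\ge1;\label{eq:hard2}\\
&\tfrac16\log b\text{ is hard, if }q\ge8\text{ and }b^{q/4}\ge256\kappa.\label{eq:hard3}
\end{align}

\textbf{Step 4: Combining the bounds.} Put $\Lambda=\log(1+\kappa)$ and $R=d/(1+\Lambda)$.

\begin{Lemma}\label{lem:split}
We have $A_d(m)\le T_1+4T_2+T_3$, where $T_2=e^{-\Lambda/d}$ and $T_3=\max(\log R,0)$.
\end{Lemma}

By \eqref{eq:hard1}, it suffices to bound each of $T_2$ and $T_3$ by a constant times a hard value. Constants may now depend on $\epsilon$ in case (i), and on $r$ in case (ii). Note that $\kappa\le\kappa\psi\le m\le p$.

Consider $T_2$, and let $\kappa_0\ge3$ be a large constant. If $\kappa\le\kappa_0$, then $T_2\le1\lesssim T_1$. Otherwise $p\ge\kappa_0$ and $m\ge3\psi$. If $2^{r+2}m\le p$, take $b=1$ and $q=r-1$. Then $d'=d$, and \eqref{eq:hard2} shows that $T_2/160$ is hard.

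If instead $2^{r+2}m>p$, we are in case (i). Take $b=1$ and $q=\lfloor\epsilon\log_2p\rfloor-3$. Then $2^{q+3}\le p/m<2^{r+2}$, so \eqref{eq:room} holds. As $p$ is large, $d'\ge\frac\epsilon2\log_2p$. Hence $\kappa^{-1/d'}\ge2^{-2/\epsilon}\ge2^{-2/\epsilon}T_2$, and \eqref{eq:hard2} again suffices.

Now consider $T_3$, and let $R_0$ be a large constant. If $1<R\le R_0$, then $T_2\ge1/e$, and so $T_3\lesssim T_2$. This settles case (ii), where $R\le r+2$. In case (i) with $R>R_0$, the inequality $R\le p+2$ makes $p$ large. If $m<3\psi$, then $1/\kappa\ge p^\epsilon/3$, and so $T_3\le\log(p+2)\lesssim T_1$. Otherwise take
\[
q=8+\lceil\epsilon\Lambda/4\rceil,\qquad b=\left\lfloor\min\{(r-1)/q,\ p^{\epsilon/8}\}\right\rfloor .
\]
Since $q\le9(1+\Lambda)$ and $r-1\ge d/2$, we have $(r-1)/q\ge R/18$. For $R_0$ large enough it follows that $b\ge R^{\epsilon/10}\ge\max(16,e^{16/\epsilon})$. Then
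\[
b^{q/4}\ge b^2\,b^{\epsilon\Lambda/16}\ge256e^\Lambda\ge256\kappa,\qquad 2^{q+3}b^2\le2^{12}(1+p)^{\epsilon/4}p^{\epsilon/4}\le p^\epsilon .
\]
So \eqref{eq:room} holds, and \eqref{eq:hard3} shows that $\epsilon T_3/60$ is hard. \qed

\subsubsection{Proof of Theorem \ref{thm:lags}}

Fix an admissible triple. Because $g\ge2h+w$, every $Q_j$ lies in $(s+w,e-w]$, and $s+(q-1)(g-h)\le e-w$. Hence $Q_1,\dots,Q_{q-1}$ are disjoint, and the columns are independent.

Every interval $(y,y+g]$ with $y>s-h$ and $y+g\le e+h$ contains some $Q_j$. To see this, let $j\ge1$ be minimal with $s+j(g-h)-h\ge y$. Then $s+j(g-h)<y+g\le e+h$, so $j\le q$. If $Q_j$ ends at $s+j(g-h)$, it lies in the interval. If it ends earlier, at $e-w$, it still does, because $e-w-h\ge e+h-g\ge y$.

Suppose that row $i$ is not null. The mean of component $i$ then changes immediately after some times
\[
t\in[s-h+1,\,s+w+h-1]\qquad\text{and}\qquad t'\in[e-w-h+1,\,e+h-1].
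\]
If $(t,t']$ were not a run, it would contain a complete gap between two runs. That gap has length at least $g$, so it would contain some $Q_j$, and the row would be null. Hence $(t,t']$ is a run. It has length at least two, so it belongs to some anomaly $l$. The bounds on the lags place $(s_l,e_l)$ in the square of half-width $w+h-1$ about $(s,e)$.

By the gap condition, no other run of component $i$ meets $(s-h,e+h]$. Its mean therefore rises once in absolute value on $(s-h,s+w+h]$, and falls once on $(e-w-h,e+h]$. All its levels and contrasts have the sign of the run, so the row is coherent.

We have shown that every row is null or coherent, and that all rows are null unless the square contains a true pair $(s_l,e_l)$. If anomaly $k$ is resolvable at scale $h$, then in the test at $(s_k,e_k,h)$ each row $i\in J_k$ has squared means at least $h(\mu_k^{(i)})^2/12$.

There are at most $n^2\log_2n$ triples. By Propositions \ref{prop:size} and \ref{prop:power}, with the stated probability every flagged square contains a true pair, and the square of every resolvable anomaly is flagged. Lemma \ref{lem:select} gives the result. \qed

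\subsubsection{Proof of Proposition \ref{prop:lagslower}}

Follow the proof of the first bound in Theorem \ref{thm:lower}, in case (ii) with $r=q+1$. That proof uses only Step 2 and version (a) of Step 3. Give the blocks $\mathsf O$ and $\mathsf H$ length $g$, give all other blocks length $3h$, and use the height $\sqrt{a/g}$. In Step 2, place the anomaly on a block of length $3h$.

Runs in one component are then at least $g$ apart. All anomalies have length between $3h$ and $qg+3(q+3)h$, and any two differ by at least $3h$ at some end. There are still at least $\sqrt n$ windows. Each block carries energy at most $a$, so the bounds in Step 2 and Lemma \ref{lem:chi} continue to hold. \qed

\subsection{Proofs for Lemmata}

\subsubsection{Proof of Lemma \ref{lem:select}}

The kept balls are disjoint and each contains a point of $T$, which gives the first claim. The ball centred at $y$ is either kept or meets a kept ball of radius at most $\varrho$. In both cases some kept ball of radius at most $\varrho$ lies within $3\varrho$ of $y$. It contains a point of $T$, and $y$ is the only candidate. \qed

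\subsubsection{Proof of Lemma \ref{lem:chi}}

For Gaussian densities with identity covariance and means $v$, $v'$ and $v_0$,
\[
\int\phi_v\phi_{v'}/\phi_{v_0}=\exp\langle v-v_0,v'-v_0\rangle .
\]

In version (a), let $a_*$ be the total energy of the $q+1$ blocks $\mathsf I$. Let $a_0,\dots,a_{q+1}$ be the energies of the blocks that can be set to zero. Averaging over the signs gives
\[
\int f_zf_{z'}/\phi=\cosh\Big(a_*+\sum_ja_j(1-z_j)(1-z_j')\Big).
\]
The signed sum over $z$ and $z'$ factorises for each of the two exponentials, so
\[
D=\tfrac12e^{a_*}\prod_j(e^{a_j}-1)+\tfrac12e^{-a_*}\prod_j(e^{-a_j}-1)=\frac{e^y+(-1)^qe^{-y}}2\prod_j2\sinh(a_j/2),
\]
where $y=a_*+\frac12\sum_ja_j\le\frac32(q+2)a$. For $a\le1$ we have $2\sinh(a_j/2)\le1.05a$, and $1.05e^{3/2}<5$. If $q$ is even, this gives $D\le(5a)^{q+2}$. If $q$ is odd, the bound $\sinh y\le ye^y$ gives $D\le\frac32(q+2)a(5a)^{q+2}\le(10a)^{q+3}$.

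In version (b), a pattern differs from the reference mean on the two blocks $\mathsf B$ and on the blocks it sets to zero. Two independent choices of a hole from one group agree with probability $1/b$. Hence
\[
\int f_zf_{z'}/\phi=e^{2a}\prod_{j=0}^{q+1}c_j^{z_jz_j'},
\]
where $c_0=c_{q+1}=e^a$ and $c_j=1+(e^a-1)/b$ otherwise. Summing with the signs $(-1)^{|z|+|z'|}$ gives $D=e^{2a}\prod_j(c_j-1)$, as claimed. \qed

\subsubsection{Proof of Lemma \ref{lem:split}}

Write $A_d(m)=\psi/m+f$, where $f=\log\big(1+1/(e^{\Lambda/d}-1)\big)$. If $\Lambda\ge d$, then $f\le1/(e^{\Lambda/d}-1)\le2T_2$. If $\Lambda<d$, then the inequality $1/\Lambda\le1+1/\kappa$ gives
\[
f\le\log(2d/\Lambda)=\log2+\log R+\log(1+1/\Lambda)\le\log4+T_3+\log(1+1/\kappa).
\]
In this case $\log4\le4/e\le4T_2$. \qed

\end{document}
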